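# NESTING ANY NUMBER OF EM ALGORITHMS WITHOUT TUNING

Claude

*Autonomous unpublished manuscript*

*Abstract:* The nested EM algorithm of van Dyk (2000) follows each expensive E-step with several cycles of a cheaper EM algorithm. With $m$ layers of latent variables the construction can be repeated, leaving $m-1$ loop lengths to be chosen. We ask how little computing time such an algorithm can need, and whether this time can be approached without knowing the missing information. A simple rule suffices: put a price on time, continue each loop while its last cycle gained more than it cost, and halve the price when the outermost loop stops. We assume a smooth model, exact E-steps, and a known constant cost for each layer, which includes evaluating the gain. As the algorithm converges to a regular mode, the time it spends at each price is at most $9+o(1)$ times the least time in which any choice of loop lengths could gain as much loglikelihood from the same point. The constant 9 does not depend on the depth, the dimension, the costs or the model. Nonasymptotic bounds that need no concavity are given when the missing information is bounded. For fixed loop lengths, we determine the local speed of convergence within a factor of two at every depth.

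*Key words and phrases:* Computational cost, data augmentation, hierarchical models, missing information, nested EM algorithm, stopping rules.

## 1. Introduction

The time taken by the EM algorithm (Dempster, Laird and Rubin (1977)) depends on how much information the latent variables carry and on how expensive they are to impute. Often the expensive variables are not the informative ones. Van Dyk (2000) exploited this by holding the expensive part of the E-step fixed during $K$ cycles of an inner EM algorithm. He proved that the likelihood increases, found the matrix rate of convergence, and showed that the global rate improves with $K$. (See van Dyk and Meng (2010) for a review, and Durante, Canale and Rigon (2019) for an application.) His paper envisages nesting more than two algorithms but analyzes two. For the choice of $K$, it suggests either a small constant or monitoring the inner loop.

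With $m$ layers this choice becomes a serious problem. There are $m-1$ counts, and their best values depend on $m$ unknown information matrices. The obvious remedies deteriorate with depth, as we show in Section 4.2. Counts fixed in advance can waste a factor proportional to $m$, and running each loop to a fixed relative accuracy can waste a factor exponential in $m$. Is there a way to choose the counts that loses only a constant factor at every depth?

We show that there is. Fix a price $\lambda$, in units of loglikelihood per unit of time, and repeat a cycle if and only if it raised the objective of its own loop by more than $\lambda$ times its cost. Because all loops use the same price, their losses do not compound. The total time is at most the total gain divided by $\lambda$, plus the time of one ordinary EM iteration. Conversely, when the rule stops near a regular mode, no choice of counts can go on to gain more than about $4\lambda$ per unit of time. Halving the price repeatedly gives the factor $9+o(1)$ for the time spent at each price (Theorem 6). If the outermost augmentation has a fraction of missing information of at least one half, the long-run cost is also within a factor 8 of that of the best fixed counts. As in van Dyk's convergence theory, the model is smooth and the E-steps are exact. All algorithms are charged the same constant cost for an E-step at a given layer.

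Several ingredients have precedents. Our accounting rests on the view of EM as coordinate ascent (Neal and Hinton (1998)), and bounding a gradient by the error of a surrogate is standard (e.g., Mairal (2013)). Stopping when the gain per unit time falls to a threshold is the idea of Charnov's (1976) marginal value theorem. Shah, Kolmogorov and Lampert (2015) use a similar heuristic in a two-level Frank–Wolfe method, and Braun, Pokutta and Zink (2017) halve a threshold on progress.

The nonasymptotic EM bounds of Kunstner, Kumar and Schmidt (2021) and Caprio and Johansen (2024) concern a single augmentation. Nested linear iterations are studied by Axelsson and Vassilevski (1989) and Lanzkron, Rose and Szyld (1991). Closest in aim is gradient sliding (Lan (2016), Lan and Ouyang (2022)), which skips evaluations of an expensive gradient. Those methods use extrapolation, assume convexity, and set their loop lengths from known smoothness constants. We know of no earlier rule for nested EM with a guarantee relative to all choices of counts, even for two layers.

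Section 2 constructs the algorithm and analyzes fixed counts. Section 3 introduces the rule and proves the main results. Two examples follow in Section 4, and Section 5 discusses limitations.

## 2. Nested EM Algorithms of Any Depth

### 2.1. The algorithm

Let $\ell(\theta)$ be the observed-data loglikelihood, or log posterior, on an open set $\Theta\subset\mathbb R^p$. Put $Y_0=Y_{\rm obs}$ and $Y_j=(Y_{j-1},Z_j)$ for $j=1,\ldots,m$, where $Z_j$ is the $j$th layer of latent variables. Each layer has an *anchor* $a_j$, the parameter value used in its latest E-step. Let $\mathrm E_j$ denote expectation when $Z_1,\ldots,Z_j$ are generated in turn from $p(Z_i|Y_{i-1},a_i)$. Define $Q_0=\ell$ and

$$D_j(\theta)=\mathrm E_j\log\frac{p(Z_j|Y_{j-1},a_j)}{p(Z_j|Y_{j-1},\theta)},\qquad Q_j=\ell-D_1-\cdots-D_j .$$

Both functions depend on $a_1,\ldots,a_j$. Up to a constant, $Q_j(\theta)=\mathrm E_j\,\ell(\theta|Y_j)$.

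Throughout, we assume that $\ell$ is bounded above and that $Q_m$ attains its maximum. We also assume that $\ell$ and the $D_j$ are finite and twice differentiable in $\theta$, with Hessians jointly continuous in $\theta$ and the anchors. Since $D_j$ is an average of Kullback–Leibler divergences,

$$D_j\ge0,\qquad D_j(a_j)=0,\qquad \nabla D_j(a_j)=0. \tag{2.1}$$

A *$j$-cycle* consists of two steps.

**E-step:** Set $a_j$ equal to the current value of $\theta$, and form $Q_j$.

**M-step:** If $j=m$, move to a maximizer of $Q_m$. If $j<m$, perform one or more $(j+1)$-cycles.

An *iteration* is a 1-cycle, and a *run* is a finite, nonempty sequence of iterations. The numbers of cycles may vary arbitrarily from loop to loop. For $m=2$ this is van Dyk's algorithm, and $Q_2$ is his $Q_{21}$. One cycle in every loop gives ordinary EM with augmented data $Y_m$.

The *gain* of a $j$-cycle $u$ that moves from $a$ to $b$ is $G(u)=Q_{j-1}(b)-Q_{j-1}(a)$. Its *cost* $\tau(u)$ is a constant $c_j>0$ plus the costs of the $(j+1)$-cycles it contains. The constant covers the E-step, the evaluation of the gain and, for $j=m$, the maximization. We write $C_j=c_j+\cdots+c_m$, so that an ordinary EM iteration costs $C_1$. The gain of a run is its increase in $\ell$, and its cost is the sum of the costs of its iterations.

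Write $D(u)=D_j(b)$. Since $Q_{j-1}=Q_j+D_j$ and $D_j(a)=0$,

$$G(u)=D(u)+\sum_{u'}G(u'), \tag{2.2}$$

where $u'$ ranges over the $(j+1)$-cycles within $u$. For $j=m$, the sum is replaced by the nonnegative increase in $Q_m$.

**Lemma 1.** *Every cycle has nonnegative gain. If a run has gain $G$, then the sum of $D(u)$ over all its cycles is at most $G$, and so is the sum of $G(u)$ over its $j$-cycles, for each $j$. At no point visited by the run is $\ell$ below its starting value.*

**Proof.** The first two statements follow by iterating (2.2). For the last, a run cut off after any maximization is itself a run. ∎

### 2.2. Rate of convergence with fixed counts

Call $\theta^*$ a *regular mode* if $\nabla\ell(\theta^*)=0$, the matrix $I_0=-\nabla^2\ell(\theta^*)$ is positive definite, and the maximizers of $Q_m$ tend to $\theta^*$ when all the anchors do. Let $\Delta_j\ge0$ be the Hessian of $D_j$ when $\theta$ and the anchors equal $\theta^*$. This is the missing information in layer $j$, and $I_j=I_0+\Delta_1+\cdots+\Delta_j$ is the expected augmented information of $Y_j$. Matrix inequalities are in the positive semidefinite ordering.

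We call a model *quadratic* if $\Theta=\mathbb R^p$ and

$$\ell(\theta)=\ell(\theta^*)-\tfrac12(\theta-\theta^*)^\top I_0(\theta-\theta^*),\qquad D_j(\theta)=\tfrac12(\theta-a_j)^\top\Delta_j(\theta-a_j).$$

Normal linear models with known covariances are quadratic. At any regular mode, expanding $\nabla Q_m(b)=0$ with the help of (2.1) gives

$$b-\theta^*=I_m^{-1}\sum_j\Delta_j(a_j-\theta^*)+o\big(\max_j|a_j-\theta^*|\big).$$

An algorithm with fixed counts therefore has the same matrix rate as in the corresponding quadratic model.

Suppose each $j$-cycle contains $K_j$ cycles of the next layer. An iteration then contains $N_j=K_1\cdots K_{j-1}$ $j$-cycles, with $N_1=1$. For this vector $N$, and more generally for any real vector in $\mathcal N=\{N:0<N_1\le\cdots\le N_m\}$, put

$$c(N)=\sum_jc_jN_j,\qquad S(N)=\sum_j\frac{\Delta_j}{N_j},\qquad \sigma(N)=\rho\big(I_0^{-1}S(N)\big),$$

where $\rho$ denotes spectral radius. The first result says that each layer's missing information is, in effect, divided by the number of E-steps it receives.

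**Theorem 1.** *At a regular mode, the global rate of convergence $r$ of the algorithm with fixed counts satisfies*

$$\frac1{1-r}\le1+\sigma(N)\le\frac2{1-r}. \tag{2.3}$$

*Moreover $r\ge r_1$, where $r_1=\rho(I-I_1^{-1}I_0)$.*

**Proof.** In the quadratic model, we claim that a $j$-cycle started at $a$ moves by $J_j^{-1}\nabla Q_{j-1}(a)$, for a symmetric matrix $J_j\ge I_j$. This holds with $J_m=I_m$. Suppose it holds for $j+1$, and let $g=\nabla Q_{j-1}(a)=\nabla Q_j(a)$. Starting from $\delta=0$, each inner cycle replaces the displacement $\delta$ by $\delta+J_{j+1}^{-1}(g-I_j\delta)$. Put $X=I-I_j^{1/2}J_{j+1}^{-1}I_j^{1/2}$, so that $0\le X<I$. Summing the geometric series proves the claim, with

$$J_j=I_j^{1/2}(I-X^{K_j})^{-1}I_j^{1/2},\qquad J_{j+1}=I_j^{1/2}(I-X)^{-1}I_j^{1/2}. \tag{2.4}$$

For $0\le x<1$ and integers $K\ge1$,

$$\frac{x^K}{1-x^K}\le\frac1K\,\frac{x}{1-x},\qquad \frac{1+x^K}{1-x^K}\ge\frac1K\,\frac{1+x}{1-x}.$$

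The first follows from $Kx^{K-1}\le1+x+\cdots+x^{K-1}$, and the second from $\tanh Kt\le K\tanh t$ with $x=e^{-2t}$. Applying them to the eigenvalues of $X$, and using $I_j-I_{j-1}=\Delta_j$, gives

$$J_j-I_{j-1}\le\Delta_j+\frac{J_{j+1}-I_j}{K_j},\qquad 2J_j-I_{j-1}\ge\Delta_j+\frac{2J_{j+1}-I_j}{K_j}.$$

Since $J_m-I_{m-1}=\Delta_m\le2J_m-I_{m-1}$, induction yields $J_1-I_0\le S(N)\le2J_1-I_0$. Both assertions now follow from $1/(1-r)=\rho(I_0^{-1}J_1)$ and $J_1\ge I_1$. ∎

Neither constant in (2.3) can be improved uniformly in $m$. The left inequality is an equality for ordinary EM. For the right, take $p=1$, $K_j=K$ and $I_j=K^j$, so that $\sigma=m(K-1)$. As $K\to\infty$, the ratios $J_j/I_j$ tend to limits with $y_m=1$ and $y_j=1/(1-e^{-1/y_{j+1}})=y_{j+1}+\frac12+O(1/y_{j+1})$. Hence $(1-r)(1+\sigma)\to m/y_1$, which tends to 2 as $m\to\infty$.

### 2.3. The cost of the best fixed counts

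In the slowest direction, an iteration multiplies the *gap* $\ell(\theta^*)-\ell(\theta)$ asymptotically by $r^2$. The time needed to halve the gap is thus

$$h=\frac{c(N)}{2\log_2(1/r)} .$$

Let $h^*$ be the infimum of $h$ over all fixed counts. The quantity that governs $h^*$, and our later results, is

$$W=\max_{v^\top I_0v=1}w(v),\qquad\text{where}\quad w(v)=\inf_{N\in\mathcal N}c(N)\,v^\top S(N)v. \tag{2.5}$$

For $p=1$, the Cauchy–Schwarz inequality gives $W=(\sum_j\sqrt{c_j\Delta_j})^2/I_0$ whenever $\Delta_j/c_j$ is nondecreasing. The same square-root allocation occurs in multilevel Monte Carlo (Giles (2008)).

The product in (2.5) is unchanged by scaling $N$. Hence $w(v)=\phi(|\Delta_1^{1/2}v|,\ldots,|\Delta_m^{1/2}v|)$, where $\phi(x)$ is the infimum of $\sum_jx_j^2/N_j$ over $N\in\mathcal N$ with $c(N)=1$. As $x^2/N$ is jointly convex, $\phi$ is convex. It is also homogeneous of degree two and nondecreasing in each $x_j\ge0$. It follows that $\sqrt w$ is a seminorm.

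**Theorem 2.** *At a regular mode with $r_1\ge1/2$,*

$$\max(C_1/2,\;W/6)\le h^*\le\pi W/2 .$$

**Proof.** Here $r\ge1/2$, so $h\ge c(N)/2\ge C_1/2$. By (2.3), $1\le r/(1-r)\le\sigma\le(1+r)/(1-r)$. The function $\frac{1+r}{1-r}\log_2(1/r)$ is decreasing and equals 3 at $r=1/2$. Also $\log_2(1/r)\ge\log_2(1+1/\sigma)\ge1/\sigma$. Therefore

$$c(N)\sigma(N)/6\le h\le c(N)\sigma(N)/2. \tag{2.6}$$

The lower bound follows, because $c(N)\sigma(N)\ge W$.

For the upper bound, take any $N\in\mathcal N$, scale it so that $N_1=1$, and round each entry up to a power of two (compare Roundy (1985)). This gives integer counts, at most doubles $c(N)$, and does not increase $\sigma(N)$. Thus $h^*\le\inf_{\mathcal N}c(N)\sigma(N)$.

Now $\sigma(N)$ is the maximum of $\mathrm{tr}\{RS(N)\}$ over the compact convex set of $R\ge0$ with $\mathrm{tr}(RI_0)=1$. The trace is continuous, linear in $R$ and convex in $N$. By Sion's (1958) minimax theorem, the maximum can be exchanged with the infimum over $c(N)=1$. So for some such $R$,

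$$\inf_{\mathcal N}c(N)\sigma(N)=\phi(x),\qquad x_j=\{\mathrm{tr}(R\Delta_j)\}^{1/2}.$$

As in Nesterov (1998), draw $v\sim N_p(0,R)$. Then $|\Delta_j^{1/2}v|$ is distributed as $x_j(\sum_i\alpha_iz_i^2)^{1/2}$, with standard normal $z_i$ and weights $\alpha_i\ge0$ summing to one. This is at least $x_j\sum_i\alpha_i|z_i|$, whose mean is $x_j\sqrt{2/\pi}$. Jensen's inequality gives $W\ge\mathrm E\,w(v)\ge(2/\pi)\phi(x)$. ∎

## 3. Choosing the Numbers of Cycles

### 3.1. The price rule

The counts in the last proof depend on the $\Delta_j$, which are unknown before the model has been fitted. The following rule does not use them.

**Price rule at price $\lambda>0$:** At every layer, including the outermost, follow a cycle $u$ by another cycle in the same loop if $G(u)>\lambda\tau(u)$. Otherwise end the loop.

We call the resulting run a *phase*.

**Theorem 3.** *A phase ends after finitely many cycles. Its cost $\tau$ and gain $G$ satisfy*

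$$\tau\le C_1+G/\lambda. \tag{3.1}$$

*At its final point $\hat\theta$, with the final anchors,*

$$\sum_{i=j}^mD_i(\hat\theta)\le\lambda C_j\qquad\text{for } j=1,\ldots,m. \tag{3.2}$$

**Proof.** In a loop of $j$-cycles, every cycle that is followed by another raises the fixed function $Q_{j-1}\le\sup\ell$ by more than $\lambda c_j$. Termination follows by downward induction on $j$.

Call $P(u)=G(u)-\lambda\tau(u)$ the profit of $u$. In each loop the last cycle has profit at most zero, and all earlier cycles have positive profit. Let $u_1$ be the last iteration, and let $u_{j+1}$ be the last $(j+1)$-cycle within $u_j$. All of these end at $\hat\theta$. Subtracting costs in (2.2) and discarding the positive profits gives

$$P(u_j)\ge D_j(\hat\theta)-\lambda c_j+P(u_{j+1}),$$

where we set $P(u_{m+1})=0$. Consequently

$$0\ge P(u_j)\ge\sum_{i=j}^mD_i(\hat\theta)-\lambda C_j,$$

which proves (3.2). It also shows that $P(u_1)\ge-\lambda C_1$. The earlier iterations have positive profit, so $G-\lambda\tau\ge-\lambda C_1$, which is (3.1). ∎

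The complete algorithm runs successive phases at prices $\lambda_s=2^{-s}\lambda_0$, for $s=0,1,\ldots$. Phase $s$ has cost $\tau_s$, gain $G_s$ and final point $\theta^{(s)}$.

No initial price need be supplied. Let phase 0 be one ordinary EM iteration, and put $\lambda_0=G_0/c_m$. Each cycle in that iteration gains at most $G_0$ and costs at least $c_m$, so it is a valid phase at price $\lambda_0$. If $G_0=0$, the starting value is already a critical point, and we exclude this case.

### 3.2. Global convergence

Given matrices $\Sigma_j\ge0$ and $B>0$, let $w_\Sigma$ and $W_\Sigma$ be defined by (2.5), with $\Sigma_j$ in place of $\Delta_j$ and $B$ in place of $I_0$. These matrices enter only the analysis.

**Theorem 4.** (a) *If the set on which $\ell$ is at least its starting value is compact, then every limit point of $\{\theta^{(s)}\}$ is a critical point of $\ell$.*

(b) *Suppose $\Theta=\mathbb R^p$ and $\nabla^2D_j\le\Sigma_j$ for all $j$, all $\theta$ and all anchors. Then, for every $B>0$,*

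$$\nabla\ell(\theta^{(s)})^\top B^{-1}\nabla\ell(\theta^{(s)})\le2\lambda_sW_\Sigma,\qquad \sum_{k=0}^s\tau_k\le(s+1)C_1+\frac{\sup\ell-\ell(\theta^{(0)})}{\lambda_s}.$$

(c) *If, in addition to the conditions of* (b), *$\sup\ell-\ell\le\frac12\nabla\ell^\top B^{-1}\nabla\ell$ everywhere, then*

$$\sup\ell-\ell(\theta^{(s)})\le2^{-s}\lambda_0W_\Sigma,\qquad \sum_{k=0}^s\tau_k\le(s+1)(C_1+W_\Sigma).$$

**Proof.** Since $\theta^{(s)}$ maximizes $Q_m$ for the final anchors of the phase, $\nabla\ell=\sum_j\nabla D_j$ at $\theta^{(s)}$. Functions without arguments are evaluated there.

For (a), Lemma 1 keeps all iterates and anchors in the compact set. The Hessians of the $D_j$ are bounded by some $L$ on a neighborhood of that set. A step of small length $t$ against the gradient gives $0\le D_j-t|\nabla D_j|+Lt^2/2$. By (3.2), $D_j\le\lambda_sC_1$, so taking $t=\sqrt{\lambda_s}$ shows that $\nabla\ell(\theta^{(s)})\to0$.

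For (b), we have $0\le D_j(\theta^{(s)}+tv)\le D_j+t\,v^\top\nabla D_j+t^2v^\top\Sigma_jv/2$ for all real $t$. Hence

$$(v^\top\nabla D_j)^2\le2D_j\,v^\top\Sigma_jv. \tag{3.3}$$

For $N\in\mathcal N$, multiply (3.2) by $N_j-N_{j-1}\ge0$, with $N_0=0$, and sum over $j$. This gives $\sum_jN_jD_j\le\lambda_sc(N)$. By (3.3) and the Cauchy–Schwarz inequality,

$$(v^\top\nabla\ell)^2\le2\Big(\sum_jN_jD_j\Big)\Big(\sum_j\frac{v^\top\Sigma_jv}{N_j}\Big).$$

Taking the infimum over $N$, we obtain

$$\{v^\top\nabla\ell(\theta^{(s)})\}^2\le2\lambda_s\,w_\Sigma(v)\qquad\text{for all } v. \tag{3.4}$$

The choice $v=B^{-1}\nabla\ell$ gives the first assertion of (b). The second follows by summing (3.1).

For (c), put $e_s=\sup\ell-\ell(\theta^{(s)})$. Then $e_s\le\lambda_sW_\Sigma$ by (b). Using (3.1) and summing by parts,

$$\sum_{k=0}^s\tau_k\le(s+1)C_1+\sum_{k=1}^s\frac{e_{k-1}-e_k}{\lambda_k}\le(s+1)C_1+\frac{e_0}{\lambda_0}+\sum_{k=0}^{s-1}\frac{e_k}{\lambda_k}, \tag{3.5}$$

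and each of the last $s+1$ ratios is at most $W_\Sigma$. ∎

Part (b) needs no concavity. It makes the gradient at most $\epsilon$, in the norm given by $B^{-1}$, at cost $4W_\Sigma\{\sup\ell-\ell(\theta^{(0)})\}/\epsilon^2$ plus a logarithmic term. The usual surrogate analysis of ordinary EM has $C_1\rho(B^{-1}\sum_j\Sigma_j)$ in place of $W_\Sigma$. That corresponds to the single choice $N=(1,\ldots,1)$ in (2.5), so it is never smaller. Section 4.2 shows that it can be far larger.

### 3.3. Comparison with every other choice of counts

For $s\ge1$, let $\tau_s^{\rm opt}$ be the least cost of a run that starts at $\theta^{(s-1)}$ and gains at least $G_s$. The competing run may use a different count in every loop, chosen with full knowledge of the model.

**Theorem 5.** (a) *Assume the conditions of Theorem* 4(b). *Suppose also that $\ell$ is concave and that, for some $\gamma\ge1$, $\nabla^2D_j\ge\Sigma_j/\gamma$ for all $j$, all $\theta$ and all anchors. Then*

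$$\tau_s\le(1+8\gamma)\,\tau_s^{\rm opt}\qquad\text{for every } s\ge1.$$

*In a quadratic model, therefore, $\tau_s\le9\tau_s^{\rm opt}$.*

(b) *In a quadratic model there is a starting value from which every run that halves the gap costs at least $\max(C_1,W/6)$.*

**Proof.** Consider any run, with cost $\tau$, gain $G$ and total displacement $v$. Let $n_j$ be its number of $j$-cycles, so that $n\in\mathcal N$ and $c(n)=\tau$. For each $j$, the displacements $\delta_u$ of the $j$-cycles add up to $v$. By (2.1) and Taylor's theorem, $\delta_u^\top\Sigma_j\delta_u\le2\gamma D(u)$. Convexity and Lemma 1 give

$$\sum_j\frac{v^\top\Sigma_jv}{n_j}\le\sum_j\ \sum_{j\text{-cycles }u}\delta_u^\top\Sigma_j\delta_u\le2\gamma G. \tag{3.6}$$

Hence every run satisfies

$$w_\Sigma(v)\le2\gamma\tau G. \tag{3.7}$$

If the run starts at $\theta^{(s-1)}$, concavity gives $0\le G\le v^\top\nabla\ell(\theta^{(s-1)})$. By (3.4) and (3.7), $G^2\le4\gamma\lambda_{s-1}\tau G$, so

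$$G\le4\gamma\lambda_{s-1}\tau=8\gamma\lambda_s\tau .$$

If also $G\ge G_s$, then (3.1) gives $\tau_s\le C_1+8\gamma\tau$. Every run costs at least $C_1$, which proves (a).

For (b), take $\Sigma_j=\Delta_j$ and $\gamma=1$. Start at $\theta^*+x_0$, where $x_0$ attains the maximum in (2.5). Suppose the run ends at $\theta^*+x$, with $t=(x^\top I_0x)^{1/2}\le2^{-1/2}$. The triangle inequality for $\sqrt w$ and (3.7) give

$$W(1-t)^2\le w(x-x_0)\le\tau(1-t^2).$$

Thus $\tau\ge W(1-t)/(1+t)\ge(3-2\sqrt2)W\ge W/6$. ∎

Near a regular mode the global conditions can be dropped, even when some of the $\Delta_j$ are singular. This is our main result.

**Theorem 6.** *Suppose a regular mode $\theta^*$ is a limit point of $\{\theta^{(s)}\}$. Then $\theta^{(s)}\to\theta^*$, and*

$$\limsup_{s\to\infty}\frac{\tau_s}{\tau_s^{\rm opt}}\le9. \tag{3.8}$$

*Moreover,*

$$\limsup_{s\to\infty}2^s\{\ell(\theta^*)-\ell(\theta^{(s)})\}\le\lambda_0W,\qquad \limsup_{s\to\infty}\frac1s\sum_{k=0}^s\tau_k\le C_1+W. \tag{3.9}$$

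*The long-run cost of halving the gap is thus at most $C_1+W$. If $r_1\ge1/2$, this is at most $8h^*$.*

**Proof.** Change coordinates so that $I_0=I$, and fix $0<\epsilon\le1/(2m+2)$. Choose an open ball $U$ about $\theta^*$ such that, when $\theta$ and the anchors lie in $U$,

$$\|\nabla^2\ell+I\|\le\epsilon,\qquad \|\nabla^2D_j-\Delta_j\|\le\epsilon\quad\text{for all } j .$$

Each $Q_j$ then has Hessian between $-LI$ and $-I/2$ on $U$, where $L=\|I_m\|+1$ does not depend on $\epsilon$.

We first show that runs stay near $\theta^*$. The neighborhoods $V_\eta=\{\theta\in U:\ell(\theta)\ge\ell(\theta^*)-\eta\}$ shrink to $\theta^*$ as $\eta\downarrow0$. For small $\eta$, regularity implies that a maximization with all anchors in $V_\eta$ lands in $U$. By Lemma 1 and induction, a run started in $V_\eta$ never leaves it. Hence $\theta^{(s)}\to\theta^*$, and all runs started at $\theta^{(s)}$ stay within a distance $o(1)$ of $\theta^*$. By (2.1), the gradients of $\ell$ and of the $D_j$ are uniformly $o(1)$ along these runs.

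Next we prove (3.9). Put $\Sigma_j=\Delta_j+\epsilon I$ and $B=I$. For large $s$, the point $\theta^{(s)}-\Sigma_j^{-1}\nabla D_j$ lies in $U$. Since $D_j$ is nonnegative there, Taylor's theorem gives $\nabla D_j^\top\Sigma_j^{-1}\nabla D_j\le2D_j$ at $\theta^{(s)}$. This implies (3.3), and so (3.4). With $e_s=\ell(\theta^*)-\ell(\theta^{(s)})\ge0$, strong concavity on $U$ yields

$$e_s\le\frac{|\nabla\ell(\theta^{(s)})|^2}{2(1-\epsilon)}\le\frac{\lambda_sW_\Sigma}{1-\epsilon}$$

for large $s$. As $\epsilon\downarrow0$, the continuous functions $w_\Sigma$ decrease to the continuous function $w$. By Dini's theorem on the unit sphere, $W_\Sigma\to W$. This proves the first part of (3.9). The second follows from (3.5), which holds equally for the present $e_s$.

To prove (3.8), consider any run from $\theta^{(s-1)}$, with $s$ large. Let $u$ be one of its $j$-cycles, started at $a$, and put $g=\nabla Q_{j-1}(a)$. Then

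$$0\le G(u)\le g^\top\delta_u-|\delta_u|^2/4,$$

so $|\delta_u|\le4|g|$. At the first maximization within $u$, the anchors $a_j,\ldots,a_m$ all equal $a$, so $\nabla Q_m(a)=g$. Since $a+g/L\in U$, that maximization raises $Q_m$ by at least $|g|^2/(2L)$. By (2.2), $G(u)$ is at least as large. Therefore $|\delta_u|^2\le32L\,G(u)$.

On $U$ we have $\nabla^2D_j\ge\Sigma_j-2\epsilon I$, and hence

$$\delta_u^\top\Sigma_j\delta_u\le2D(u)+2\epsilon|\delta_u|^2\le2D(u)+64L\epsilon\,G(u).$$

Summing over all cycles and using Lemma 1, we find that (3.6) holds with $\gamma=1+32Lm\epsilon$. The rest of the proof of Theorem 5(a) uses only (3.1), (3.4) and concavity of $\ell$ on $U$. Thus $\tau_s\le(1+8\gamma)\tau_s^{\rm opt}$ for large $s$, and letting $\epsilon\downarrow0$ gives (3.8).

Finally, if $r_1\ge1/2$, Theorem 2 gives $C_1+W\le2h^*+6h^*$. ∎

### 3.4. Evaluating the gains

A competitor that knows its counts need not evaluate gains. If the evaluation accounts for at most half of each $c_j$, exempting the competitor from it at most doubles the constants 8 and 9.

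Rough evaluations also suffice. Suppose the gains are computed recursively from (2.2), with each $D(u)$ replaced by any number between $D(u)/\alpha$ and $D(u)$, where $\alpha\ge1$. The computed gains do not exceed the true ones. The proof of Theorem 3 then gives (3.1) unchanged, and (3.2) with $\alpha\lambda$ in place of $\lambda$. The constant in (3.8) becomes $1+8\alpha$, so these errors do not compound with depth.

## 4. Examples

### 4.1. Hierarchical probit model

In the main example of van Dyk (2000), only the signs of $\omega_i\sim N(X_i\psi_i,I)$ are observed, where $\psi_i\sim N(\mu,T)$. Take $Z_1=\omega$, $Z_2=\psi$ and $V_i=I+X_iTX_i^\top$. Up to a constant,

$$Q_1(\mu,T)=-\tfrac12\sum_i\Big[\log|V_i|+\mathrm E_1\{(\omega_i-X_i\mu)^\top V_i^{-1}(\omega_i-X_i\mu)\}\Big].$$

The inner test therefore needs only the first two moments of the $\omega_i$, which the outer E-step has already stored. The increase in $\ell$ is needed once per iteration, rather than after every inner cycle.

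The maximizer of $Q_2$ is its unique critical point and depends continuously on the anchors. Hence every mode with $T>0$ and nonsingular observed information is regular, and is covered by Theorem 6. If $T$ is known, $\ell$ is concave in $\mu$, because marginals of log-concave functions are log-concave. Since $D_1=\ell-Q_1$ and $D_2=Q_1-Q_2$, Theorem 4(b) then applies with $\Sigma_1=\sum_iX_i^\top V_i^{-1}X_i$ and $\Sigma_2=\sum_iT^{-1}-\Sigma_1$.

### 4.2. A deep hierarchy

The following model has an explicit maximum likelihood estimate, but it allows the strategies to be compared by hand. Take a binary tree with $n=2^m$ observed leaves. The root is $N(\theta,2^{-m})$, and each node at height $j<m$ equals its parent plus an independent $N(0,2^{m-2j-1})$ error. Let $Z_j$ consist of the nodes at height $j$, and charge one unit per node, so that $c_j=2^{m-j}$.

The mean of the nodes at height $j$ is sufficient for $\theta$ in $Y_j$, and its variance is $2^{-j}$. Hence $I_j=2^j$, $\Delta_j=2^{j-1}$, $r_1=1/2$ and $W=m^2n/2$. The costs of halving the gap compare as follows.

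- *Ordinary EM* costs at least $(n-1)^2/6$, by (2.6).
- *Nesting $q$ algorithms with fixed counts* costs at least $n^{1+1/q}/24$. Indeed, $N$ is constant on some block of at least $m/q$ consecutive layers, and this block alone gives $c(N)\sigma(N)\ge2^{m+m/q-2}$. For the original construction, $q=2$, the bound is of order $n^{3/2}$.
- *Running each inner loop until the distance to its own maximizer has fallen to a quarter* costs at least $3^{m-2}/2$, which is of order $n^{\log_23}$. By (2.4), a cycle leaves more than half of this distance in every loop but the innermost, so $K_j\ge3$ for $j\le m-2$.
- *The price rule* has long-run cost at most $C_1+W<n\{1+\frac12(\log_2n)^2\}$, by Theorem 4(c).

The counts $K_j=2$ also do well here, but no counts do well in every model. Keep the same costs and fix any counts. Some layer $j$ has $c_jN_j\le c(N)/m$. Take the scalar quadratic model with $I_0=\Delta_1=1$ and the other $\Delta_i$ zero, and then add a large number $M$ to $\Delta_j$. By (2.6), $h\ge mc_jM/6$. In (2.5), choose $N_i=1$ for $i<j$ and $N_i=\sqrt M$ for $i\ge j$. This gives $C_1+W\le\{2c_j+o(1)\}M$ as $M\to\infty$. The fixed counts are therefore slower than the price rule by a factor of at least $m/12-o(1)$.

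## 5. Discussion

Near a regular mode, a single price on computing time can replace all the loop lengths of a nested EM algorithm, with a loss in each phase that does not grow with the depth. Apart from the stated smoothness and regularity conditions, the proofs use only (2.1). They therefore apply equally to other nested minorization algorithms.

The results have limits. They assume exact E-steps, and so do not settle the choice of Monte-Carlo sample sizes. The comparison with arbitrary runs is made one phase at a time, from a common starting point, while the comparison of long-run costs is with fixed counts. The competitors use the same layers in the same order, without extrapolation or a change of augmentation. Finally, we do not claim that the constants 8 and 9 are sharp, and we have not tested the rule numerically.

## References

Axelsson, O. and Vassilevski, P. S. (1989). Algebraic multilevel preconditioning methods. I. *Numer. Math.* **56**, 157-177.

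Braun, G., Pokutta, S. and Zink, D. (2017). Lazifying conditional gradient algorithms. *Proc. 34th International Conference on Machine Learning.*

Caprio, R. and Johansen, A. M. (2024). Fast convergence of the Expectation Maximization algorithm under a logarithmic Sobolev inequality. arXiv:2407.17949.

Charnov, E. L. (1976). Optimal foraging, the marginal value theorem. *Theoret. Population Biol.* **9**, 129-136.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm (with discussion). *J. Roy. Statist. Soc. Ser. B* **39**, 1-38.

Durante, D., Canale, A. and Rigon, T. (2019). A nested expectation-maximization algorithm for latent class models with covariates. *Statist. Probab. Lett.* **146**, 97-103.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* **56**, 607-617.

Kunstner, F., Kumar, R. and Schmidt, M. (2021). Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent. *Proc. 24th International Conference on Artificial Intelligence and Statistics.*

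Lan, G. (2016). Gradient sliding for composite optimization. *Math. Program.* **159**, 201-235.

Lan, G. and Ouyang, Y. (2022). Accelerated gradient sliding for structured convex optimization. *Comput. Optim. Appl.* **82**, 361-394.

Lanzkron, P. J., Rose, D. J. and Szyld, D. B. (1991). Convergence of nested classical iterative methods for linear systems. *Numer. Math.* **58**, 685-702.

Mairal, J. (2013). Optimization with first-order surrogate functions. *Proc. 30th International Conference on Machine Learning.*

Neal, R. M. and Hinton, G. E. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models* (Edited by M. I. Jordan), 355-368. Kluwer, Dordrecht.

Nesterov, Yu. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.* **9**, 141-160.

Roundy, R. (1985). 98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems. *Management Sci.* **31**, 1416-1430.

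Shah, N., Kolmogorov, V. and Lampert, C. H. (2015). A multi-plane block-coordinate Frank-Wolfe algorithm for training structural SVMs with a costly max-oracle. *Proc. IEEE Conference on Computer Vision and Pattern Recognition.*

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* **8**, 171-176.

van Dyk, D. A. (2000). Nesting EM algorithms for computational efficiency. *Statist. Sinica* **10**, 203-225.

van Dyk, D. A. and Meng, X. L. (2010). Cross-fertilizing strategies for better EM mountain climbing and DA field exploration: a graphical guide book. *Statist. Sci.* **25**, 429-449.
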